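# THE OPTIMAL RATE FOR MINIMIZING A LARGE GAUSSIAN QUADRATIC FROM FUNCTION MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a quadratic loss in $p$ variables that can be observed only through its values. Second-order simultaneous perturbation methods build a Hessian estimate from a few values per iteration, in the hope of Newton-Raphson acceleration. This paper finds the best convergence rate that *any* method can have as $p\to\infty$, when the Hessian is a multiple of the identity plus a Gaussian symmetric matrix with fixed limiting condition number $\kappa$. With $N$ noise-free measurements and $p\ll N\ll p^2$, the optimal squared relative error is $\exp\{-(\rho+o(1))N/p\}$, where $(e^\rho-1)/\rho=[(\sqrt\kappa+1)/(\sqrt\kappa-1)]^2$. The lower bound covers all adaptive randomized algorithms, even those that measure arbitrary linear functionals of the Hessian. It is attained by an over-relaxed three-point recursion that stores no off-diagonal curvature. The exponent exceeds that of every method based on whole gradients, including conjugate gradients, by a factor that tends to two for large $\kappa$. In the same range, the result determines the worst-case measurement complexity of quadratics within a factor less than two. We also show that an exact Newton-Raphson step requires $p(p+1)/2$ measurements even when the gradient is given.

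## 1 INTRODUCTION

When a loss function is evaluated by simulation or experiment, the cost of optimization is the number of function measurements. Much of the gradient-free literature asks how best to spend them. One can form complete finite-difference gradients, move after every few measurements, or invest in second derivatives.

The simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall (1992) takes the second course. Spall (1995) adds the third. His algorithm updates a square root of the Hessian from three measurements on a line, whereas Fabian (1971) uses $O(p^2)$ measurements per iteration. Spall (1995) proves convergence and leaves the efficiency analysis open. Behind that analysis lie two questions that do not depend on a particular recursion. How much can be gained by moving after every few measurements? How soon can the accumulated Hessian information accelerate convergence?

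We study these questions for the loss

$$L(\theta)=\tfrac12\theta^TH\theta-b^T\theta,\qquad g(\theta)=H\theta-b,\qquad \theta^*=H^{-1}b, \tag{1}$$

where $\theta\in\mathbb R^p$ and the initial guess is $0$. We take $H$ to be a shifted Gaussian symmetric matrix with limiting condition number $\kappa$. This models a Hessian that, after preconditioning, is known up to an isotropic error. Define $m\in(0,1)$ and $\rho>0$ by

$$m=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad m^2\,\frac{e^\rho-1}{\rho}=1. \tag{2}$$

Suppose that $\kappa$ is fixed, $N/p\to\infty$, and $N/p^2\to0$. Our main result is that the best error attainable from $N$ noise-free measurements satisfies, in probability,

$$\frac{\|\hat\theta-\theta^*\|^2}{\|\theta^*\|^2}=\exp\Big\{-(\rho+o(1))\frac Np\Big\}. \tag{3}$$

If measurements must be requested in batches of about $p/K$, the optimal exponent is instead the root $\rho_K$ of

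$$\frac{m^2}{K}\sum_{j=1}^K e^{\rho_Kj/K}=1. \tag{4}$$

The value $\rho_1=2\log(1/m)$ is the classical conjugate gradient exponent, and $\rho_K$ increases to $\rho$. Since $e^{\rho/2}<(e^\rho-1)/\rho<e^\rho$, we have $\rho_1<\rho<2\rho_1$. As $\kappa\to\infty$, $\rho_1\sim4/\sqrt\kappa$ and $\rho\sim8/\sqrt\kappa$.

This answers both questions for the model. Moving after each measurement saves exactly the factor $\rho/\rho_1$. Estimating the full Hessian cannot improve the exponent before $N$ is of order $p^2$. Moreover, the optimum is attained on the three-point design of Spall (1995), by successive over-relaxation with the parameter of Young (1954).

We now compare these results with earlier work. For gradient measurements, the classical deterministic lower bounds are in Nemirovsky and Yudin (1983). Randomized bounds are given by Braverman et al. (2020) and by Dereziński, Epperly, and Meyer (2026). The latter show that about $\frac14\sqrt\kappa\log(1/\epsilon)$ gradients are needed for accuracy $\epsilon$. Celentano, Montanari, and Wu (2020) obtain exact limits for first-order methods in Gaussian models. These results count whole matrix-vector products. They do not transfer with the same constant to scalar measurements, as the inequality $\rho>\rho_1$ shows.

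For exact function values, Kerger (2026) proves a nearly quadratic deterministic lower bound for nonsmooth convex losses. Wu et al. (2026) prove a deterministic bound of order $p\sqrt\kappa$ for smooth strongly convex losses in a restricted range, leaving open randomization and the factor $\log(1/\epsilon)$. Dorn et al. (2026) give further value-only lower bounds. We claim no priority for the order $p\sqrt\kappa\log(1/\epsilon)$. The contribution, new to our knowledge, is the exact exponent and the optimality of over-relaxation.

Several ingredients are borrowed. Conditioning a Gaussian matrix on adaptive observations follows Bolthausen (2014) and Simchowitz, El Alaoui, and Recht (2018). The momentum term in our batch recursion is an Onsager correction, as in sequential message passing (Manoel et al. 2015). The function $(e^\rho-1)/\rho$ also arises, in another parameterization, in the spectra of triangular Gaussian operators (Aagaard and Haagerup 2004).

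## 2 THE APPROACH

Let $\Delta_k$ cycle through a fixed orthogonal basis of $\mathbb R^p$. The columns of a Hadamard matrix, when one exists, give $\pm1$ perturbations (Bhatnagar et al. 2003). Fix $c>0$, and let $y_k^{(\pm)}=L(\hat\theta_k\pm c\Delta_k)$ and $y_k^{(0)}=L(\hat\theta_k)$. Starting from $\hat\theta_0=0$, the sequential recursion is

$$\hat\theta_{k+1}=\hat\theta_k-(1+m^2)\,\frac{c\,(y_k^{(+)}-y_k^{(-)})}{2\,(y_k^{(+)}+y_k^{(-)}-2y_k^{(0)})}\,\Delta_k. \tag{5a}$$

For a quadratic loss, the three values determine $y_{k+1}^{(0)}$, and the denominators repeat from cycle to cycle. After the first cycle, only $y_k^{(+)}$ has to be measured. Hence $k$ iterations cost at most $k+p+1$ measurements.

For the batch recursion, split the basis into $K$ consecutive groups whose sizes differ by at most one, with orthogonal projections $\Pi_1,\dots,\Pi_K$. Put $\theta^{-1}=\theta^0=0$. In cycle $k$, for $j=1,\dots,K$ in turn, set

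$$\Pi_j\theta^{k+1}=\Pi_j\Big[\theta^k-m\,g\Big(\sum_{i<j}\Pi_i\theta^{k+1}+\sum_{i\ge j}\Pi_i\theta^k\Big)+\frac{m^2}{K}(\theta^k-\theta^{k-1})\Big]. \tag{5b}$$

For $K=1$ this is the heavy ball method of Polyak (1964). Once the second differences along the basis are known, each update needs one batch of at most $\lceil p/K\rceil+1$ values. Those differences cost $2K$ initial batches. Neither recursion needs to know $b$.

The conditions are as follows. Symmetric matrices carry the inner product $\operatorname{tr}(AB)$ and the associated norm $\|\cdot\|_F$, while $\|\cdot\|$ is the Euclidean or operator norm.

**C.0** The number $m\in(0,1)$ is fixed, $b\ne0$ is deterministic, and $H=zI-W$ with $z=m+1/m$. The matrix $W$ is symmetric and Gaussian, with independent $N(0,2/p)$ coordinates in any orthonormal basis of the symmetric matrices.

**C.1** The algorithm knows $m$ and $b$. It chooses symmetric matrices $A_1,\dots,A_N$ in turn, receives each $\operatorname{tr}(A_tH)$, and returns $\hat\theta$. Every choice is a measurable function of the earlier answers and of a random seed independent of $W$.

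**C.2** (Imposed only where stated.) The integer $K\ge1$ is fixed. The measurements come in $n$ batches of size $h=\lceil p/K\rceil+1$, each chosen before any of its answers is seen. For $K=1$, any common size $h\ge p$ is allowed.

Under C.0, the spectrum of $W$ converges to the semicircle law on $[-2,2]$ and $\|W\|\to2$ (Anderson, Guionnet, and Zeitouni 2010). The condition number of $H$ therefore tends to $(z+2)/(z-2)=\kappa$. A function measurement at $\theta$ is the case $A_t=\theta\theta^T$ of C.1.

We say that an event has *overwhelming probability* if its probability is at least $1-e^{-\gamma p}$ for all $p\ge p_0$. Here $\gamma>0$ and $p_0$ may not depend on $b$, $N$, or the algorithm.

*Proposition 1 (lower bound).* Assume C.0 and C.1, and fix $\rho'>\rho$. There is $\alpha=\alpha(m,\rho')>0$ such that, if $N\le\alpha p^2$, then with overwhelming probability

$$\|\hat\theta-\theta^*\|^2\ge\tfrac14e^{-\rho'(N/p+2)}\|\theta^*\|^2. \tag{6a}$$

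If C.2 also holds, then for each $\rho'>\rho_K$ there is $\alpha=\alpha(m,\rho',K)>0$ such that, if $N\le\alpha p^2$, then with overwhelming probability

$$\|\hat\theta-\theta^*\|^2\ge\tfrac14e^{-\rho'(n/K+1)}\|\theta^*\|^2. \tag{6b}$$

The intuition is that a measurement refreshes one component of the gradient, which then goes stale as the estimate moves. At best, the $p$ components have ages $1,\dots,p$. The squared error should then be at least $m^2$ times its average over the last $p$ measurements, which leads to Equation (2). In the proof, a rank count takes the place of these ages.

*Proof.* Under C.2, put $\nu=1$ and $J=K$. Otherwise put $\nu=0$, $J=K-1$, and $h=\lceil p/K\rceil+1$, where $K$ is chosen so large that

$$\frac{m^2}{K}\sum_{j=1}^Je^{\rho'j/K}>1. \tag{7}$$

This is possible because the left side tends to $m^2(e^{\rho'}-1)/\rho'$. Under C.2, Equation (7) holds by assumption. In both cases, divide the measurements into $n=\lceil N/h\rceil$ consecutive groups of size $h$, the last possibly shorter.

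Constants $C$ and $O(\cdot)$ depend only on $m$ and $K$. A small $\delta>0$ is fixed in Step 5. Then $\alpha$ is taken small and $p$ large.

We use two standard facts about an $M$-Lipschitz function $f$ of independent $N(0,2/p)$ variables:

$$\operatorname{Var}f\le 2M^2/p,\qquad P(|f-Ef|>t)\le2e^{-pt^2/(4M^2)}. \tag{8}$$

*Step 1: Conditioning.* Consider any adaptive sequence of at most $n_0$ measurements $\operatorname{tr}(AW)$. Let $\mathcal F$ be its history, including the seed, and let $U$ be the span of its matrices. Orthogonalize each new matrix against the earlier ones. Induction then gives the following facts.

- The projection $W_U$ of $W$ on $U$ is $\mathcal F$-measurable.
- The variable $(p/2)\|W_U\|_F^2$ is stochastically no larger than $\chi^2_{n_0}$.
- Given $\mathcal F$, the remainder $W_\perp=W-W_U$ has independent $N(0,2/p)$ coordinates in $U^\perp$.

With sums taken over orthonormal bases of the indicated spaces, define

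$$\mathcal S_U(X)=\frac2p\sum_{A\in U^\perp}AXA,\qquad \Sigma_U(v)=\mathcal S_U(vv^T),\qquad \Gamma_U=\frac2p\sum_{A\in U}A^2.$$

For fixed $v$, $\Sigma_U(v)$ is the conditional covariance of $Wv$. The unconditional covariance is $(\|v\|^2I+vv^T)/p$, so

$$\Sigma_U(v)=\frac{\|v\|^2I+vv^T}{p}-\frac2p\sum_{A\in U}Avv^TA. \tag{9}$$

We will use four properties of these matrices.

(a) We have $\mathcal S_U(I)+\Gamma_U=(1+1/p)I$, with both terms positive semidefinite. Also $\operatorname{tr}\Gamma_U=2\dim U/p$ and $\operatorname{tr}\Sigma_U(v)=v^T\mathcal S_U(I)v$.

(b) If $U\subset U'$, then $\Sigma_U(v)-\Sigma_{U'}(v)$ is positive semidefinite with rank at most $\dim U'-\dim U$.

(c) Let $\mathcal G(y)=\{uy^T+yu^T:u\in\mathbb R^p\}$. If $U\supset\mathcal G(y)$, then $Ay=0$ for $A\in U^\perp$, so $\Sigma_U(v+y)=\Sigma_U(v)$.

(d) For symmetric $X$, $\|\mathcal S_U(X)\|\le2p^{-1/2}\|X\|_F$. Indeed, for a unit vector $u$, we have $u^T\mathcal S_U(X)u=\operatorname{tr}(X\Sigma_U(u))$ and $0\preceq\Sigma_U(u)\preceq2I/p$.

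*Step 2: A variance identity.* Put $\lambda_0=(z+2)/2$ and $\mathcal E=\{\|W\|<\lambda_0\}$. By Equation (8), $\mathcal E$ has overwhelming probability. Let $F$ be the continuous function that equals $1/(z-\lambda)$ on $[-\lambda_0,\lambda_0]$ and is constant on either side. The matrix $G=F(W)$ is bounded, is a Lipschitz function of $W$ in the Frobenius norm, and equals $H^{-1}$ on $\mathcal E$. By orthogonal invariance, $EG=m_pI$. The semicircle law gives $m_p\to(z-\sqrt{z^2-4})/2=m$.

Take a history with $n_0\le(K+2)\alpha p^2$, and write $E'$ for expectation given $\mathcal F$. For an $\mathcal F$-measurable vector $r$, put $v=Gr$ and $d=v-E'v$. Applying Equation (8) to each $u^Tv$ gives

$$E'dd^T\preceq C\|r\|^2I/p. \tag{10}$$

We claim that, with overwhelming probability,

$$\big|E'\|d\|^2-m^2E'\operatorname{tr}\Sigma_U(v)\big|\le\delta\|r\|^2. \tag{11}$$

Assume $\|r\|=1$, and let $\varepsilon_0=E'[(1+\|W\|)1_{\mathcal E^c}]$. We evaluate $E'[d^TW_\perp v]$ in two ways.

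First, $Wv=zv-r$ on $\mathcal E$, and $E'd=0$. Therefore

$$E'[d^TW_\perp v]=zE'\|d\|^2-E'[d^TW_Ud]+O(\varepsilon_0). \tag{12}$$

By Equation (10), the middle term is $O(\|W_U\|_F/\sqrt p)$.

Second, Gaussian integration by parts gives

$$E'[d^TW_\perp v]=E'\Big[\frac2p\sum_{A\in U^\perp}(v+d)^TA\,\partial_Av\Big].$$

On $\mathcal E$ we have $\partial_Av=GAv$, so the bracket equals $(v+d)^T\mathcal S_U(G)v$. This last expression is always $O(1)$, by (d). The bracket is also $O(1)$ almost everywhere, by the Cauchy-Schwarz inequality. Indeed, $\sum\|A(v+d)\|^2=O(p)$ by (a), and $\sum\|\partial_Av\|^2=O(p)$ because the Jacobian of $v$ has $p$ rows and bounded norm.

Put $\varepsilon_1=E'\|\mathcal S_U(G-mI)\|$. Replacing $G$ by $mI$, and then using $E'd=0$, (a), and Equation (10), we obtain

$$\begin{aligned}E'[d^TW_\perp v]&=mE'[(v+d)^T\mathcal S_U(I)v]+O(\varepsilon_0+\varepsilon_1)\\&=mE'\operatorname{tr}\Sigma_U(v)+mE'\|d\|^2+O(\varepsilon_0+\varepsilon_1+\alpha+1/p).\end{aligned} \tag{13}$$

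To bound $\varepsilon_1$, form $\tilde W$ from $W$ by replacing $W_U$ with a fresh Gaussian matrix in $U$. Given $\mathcal F$, the matrix $\tilde W$ has the original law of $W$. By (d),

$$E'\|\mathcal S_U(G-F(\tilde W))\|\le C\big(\|W_U\|_F/\sqrt p+\sqrt\alpha\big).$$

For a unit vector $u$, the variable $u^T\mathcal S_U(F(\tilde W)-m_pI)u$ has conditional mean zero and is $Cp^{-1/2}$-Lipschitz in $\tilde W$. It is thus subgaussian with scale $C/p$. Taking the maximum over a $1/4$-net of the unit sphere with at most $9^p$ points gives

$$E'\|\mathcal S_U(F(\tilde W)-m_pI)\|\le Cp^{-1/2}.$$

Also, $\|\mathcal S_U((m_p-m)I)\|\le2|m_p-m|$.

With overwhelming probability, $\|W_U\|_F^2\le C\alpha p$ by the chi-square bound, and $\varepsilon_0\le1/p$ by Markov's inequality. All the error terms are then $O(\sqrt\alpha)+o(1)$. Comparing Equations (12) and (13), and using $z-m=1/m$, proves Equation (11).

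*Step 3: Reference estimates.* We enlarge the history by gradients that are revealed $K$ groups late. They keep the error terms proportional to recent errors, and the delay keeps them out of the rank count in Step 4.

Put $\bar\theta_k=0$ for $k<0$. For $k=0,\dots,n$, let $\mathcal F_k$ consist of the seed, the algorithm's first $k$ groups of measurements, and the products $W\bar\theta_l$ for $l\le k-K$. Each product amounts to $p$ linear measurements spanning $\mathcal G(\bar\theta_l)$. Let $U_k$ be the span of all the measurement matrices in $\mathcal F_k$. Define recursively

$$r_k=b-H\bar\theta_{k-K},\qquad v_k=Gr_k,$$
$$\bar\theta_k=\bar\theta_{k-K}+E[v_k\mid\mathcal F_k],\qquad d_k=v_k-E[v_k\mid\mathcal F_k].$$

Both $r_k$ and $\bar\theta_k$ are $\mathcal F_k$-measurable. Let $D_k=\|\theta^*-\bar\theta_k\|^2$, also for $k<0$. On $\mathcal E$,

$$v_k=\theta^*-\bar\theta_{k-K},\qquad d_k=\theta^*-\bar\theta_k,\qquad \|r_k\|^2\le CD_{k-K}.$$

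Let $U_k^+$ be the sum of $U_k$, the spaces $\mathcal G(\bar\theta_l)$ for $l\le k$, and, under C.2, the span of batch $k+1$ if there is one. This space is $\mathcal F_k$-measurable. Its dimension, like the number of measurements in $\mathcal F_k$, is at most

$$N+(n+1)p\le(K+1)N+2p\le(K+2)\alpha p^2.$$

Suppose that a matrix $B$ and a vector $a$ are $\mathcal F_k$-measurable, with $\|B\|\le2$. By Equation (8), $\|Bv_k-a\|$ lies within $\delta\|r_k\|$ of its conditional root mean square, with overwhelming probability. Apply this to

$$\|d_k\|,\qquad\|\mathcal S_{U_k}(I)^{1/2}v_k\|,\qquad\|\Gamma_{U_k^+}^{1/2}d_k\|,$$

each of which is $O(\|r_k\|)$. Apply it also to $\|v_n-(\hat\theta-\bar\theta_{n-K})\|$, whose conditional mean square is at least that of $\|d_n\|$.

There are $O(p)$ values of $k$. By Equations (10) and (11) and properties (a) and (c), with overwhelming probability $\mathcal E$ occurs and, for all $0\le k\le n$,

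$$D_k\ge m^2\operatorname{tr}\Sigma_{U_k}(\theta^*)-C\delta D_{k-K}, \tag{14a}$$
$$d_k^T\Gamma_{U_k^+}d_k\le C\delta D_{k-K}, \tag{14b}$$
$$\|\hat\theta-\theta^*\|\ge D_n^{1/2}-C\delta D_{n-K}^{1/2}. \tag{14c}$$

The rest of the argument is deterministic on this event.

*Step 4: The rank count.* For $i<0$, put $U_i^+=\{0\}$ and $d_i=\theta^*$. By (c) and Equations (9) and (14b), for every $i\le n$,

$$\Sigma_{U_i^+}(\theta^*)=\Sigma_{U_i^+}(d_i)\succeq\frac{D_i}{p}I-Q_i,\qquad Q_i\succeq0,\quad\operatorname{tr}Q_i\le C\delta D_{i-K}.$$

Fix $0\le k\le n$ and $1\le j\le J$. Since $j\le K$, all the spaces $\mathcal G(\bar\theta_l)$ used to form $U_k$ already lie in $U_{k-j}^+$. Only the algorithm's later measurements can be missing, so

$$\dim(U_k+U_{k-j}^+)-\dim U_{k-j}^+\le(j-\nu)h.$$

This also holds for $j>k$, when the left side is at most $kh$.

Define the positive semidefinite matrix

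$$M_k=\Sigma_{U_k}(\theta^*)+\sum_{j=1}^JQ_{k-j}.$$

Apply (b) to the inclusions of $U_k$ and $U_{k-j}^+$ in their sum. It follows that $M_k$ dominates $(D_{k-j}/p)I$ minus a matrix of rank at most $(j-\nu)h$. By the Courant-Fischer theorem, at most $(j-\nu)h$ eigenvalues of $M_k$ lie below $D_{k-j}/p$.

List the eigenvalues in increasing order. Those in positions $(j-\nu)h+1$ through $\min\{(j-\nu+1)h,p\}$ are at least $D_{k-j}/p$. These $J$ ranges are disjoint. Since $j-\nu\le K-1$, each contains at least $p/K-2K$ positions. Summing the eigenvalues and using Equation (14a) gives

$$D_k\ge(1-\delta)\frac{m^2}{K}\sum_{j=1}^JD_{k-j}-C\delta\max_{1\le j\le2K}D_{k-j}. \tag{15}$$

*Step 5: Solving the recursion.* Put $\beta=m^2/(2K)$. We show by induction that $D_k\ge\beta D_{k-1}$. This is true for $k<0$, where $D_k=\|\theta^*\|^2$. If it holds below $k$, the maximum in Equation (15) is at most $\beta^{-2K}D_{k-1}$. Hence

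$$D_k\ge(1-C_1\delta)\frac{m^2}{K}\sum_{j=1}^JD_{k-j}, \tag{16}$$

with $C_1$ depending only on $m$ and $K$. The induction closes if $C_1\delta\le1/2$.

Take $\delta$ so small that Equation (7) also remains true after its left side is multiplied by $1-C_1\delta$. The inequality

$$D_k\ge e^{-\rho'(k/K+1)}\|\theta^*\|^2$$

holds for $-K\le k<0$, and Equation (16) extends it to all $k\le n$. Finally, $D_{n-K}\le\beta^{-K}D_n$, so for small $\delta$ Equation (14c) gives $\|\hat\theta-\theta^*\|^2\ge D_n/4$. This proves Equation (6b). Equation (6a) follows because $n/K\le N/p+1$. Q.E.D.

*Proposition 2 (attainment).* Assume C.0, and fix $0<\rho''<\rho$. There is a constant $C=C(m,\rho'')$ such that, with probability tending to one as $p\to\infty$, recursion (5a) satisfies

$$\|\hat\theta_k-\theta^*\|^2\le Ce^{-\rho''k/p}\|\theta^*\|^2\qquad\text{for all }k\text{ and }b.$$

For fixed $K$ and $0<\rho''<\rho_K$, recursion (5b) likewise satisfies $\|\theta^k-\theta^*\|^2\le Ce^{-\rho''k}\|\theta^*\|^2$, where $C$ may also depend on $K$.

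*Proof.* By orthogonal invariance, we may use the coordinate basis. For a matrix $X$ and $\zeta\in\mathbb C$, write

$$X_\zeta=\sum_{i>j}\Pi_iX\Pi_j+\zeta\sum_{i\le j}\Pi_iX\Pi_j.$$

Let $x_k=\theta^k-\theta^*$ in Equation (5b), and put

$$P_K(\zeta)=\Big[1+m^2\zeta+\frac{m^2}{K}(\zeta^2-\zeta)\Big]I-mW_\zeta.$$

Since $mz=1+m^2$, the recursion is equivalent to the formal identity

$$P_K(\zeta)\sum_{k\ge0}x_k\zeta^k=\Big(P_K(0)-\frac{m^2}{K}\zeta I\Big)x_0. \tag{17}$$

Let $R=e^{\rho''/2}$. By Cauchy's estimate, it suffices to bound $P_K(\zeta)^{-1}$ on $|\zeta|\le R$.

We use the strong convergence theorem of Haagerup and Thorbjørnsen (2005), in the form proved for real Gaussian and deterministic matrices by Fan, Sun, and Wang (2021). It implies that, for fixed $K$ and each noncommutative polynomial $Q$,

$$\|Q(W,\Pi_1,\dots,\Pi_K)\|\to\|Q(s,\pi_1,\dots,\pi_K)\|\quad\text{in probability}.$$

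Here the $\pi_j$ are complementary projections of trace $1/K$, and $s$ is a standard semicircular element free from them, in a $C^*$-algebra with a faithful trace.

The limit has the following standard realization on $\bigoplus_{l\ge1}(\mathbb C^K)^{\otimes l}$. Let $\pi_j$ project the first tensor factor on its $j$th coordinate. Put $\mathbf 1=K^{-1/2}(1,\dots,1)$, $\ell\xi=\mathbf 1\otimes\xi$, and $s=\ell+\ell^*$. Alternating products of Chebyshev polynomials in $s$ and centered combinations of the $\pi_j$ send $\mathbf 1$ to tensors that are orthogonal to $\mathbf 1$ and span its complement. This verifies freeness and cyclicity. We will use the relation

$$\ell^*\pi_j\ell=I/K. \tag{18}$$

Define $X_\zeta$ on this space using the $\pi_j$. By Equation (18),

$$(\ell^*)_\zeta\,\ell_\zeta=\frac1K\sum_{i,j}\zeta^{1\{i\le j\}+1\{j\le i\}}\pi_i=\Big[\zeta+\frac{\zeta^2-\zeta}{K}\Big]I.$$

The limit of $P_K(\zeta)$ therefore factors as

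$$\big(I-m(\ell^*)_\zeta\big)\big(I-m\ell_\zeta\big). \tag{19}$$

Let $\Lambda=\sum_jR^{j/K}\pi_j$, and write $Y=\Lambda\ell_\zeta\Lambda^{-1}=\sum_{i,j}a_{ij}\pi_i\ell\pi_j$. For $|\zeta|\le R$, we have $|a_{ij}|\le R^{l/K}$, where $l\in\{1,\dots,K\}$ is congruent to $i-j$ modulo $K$. Equation (18) gives $Y^*Y=K^{-1}\sum_{i,j}|a_{ij}|^2\pi_j$. Hence

$$\|mY\|^2\le\eta_K^2:=\frac{m^2}{K}\sum_{l=1}^Ke^{\rho''l/K},$$

and $\eta_K<1$ when $\rho''<\rho_K$. Taking adjoints and using row sums gives the same bound for $m\Lambda(\ell^*)_\zeta\Lambda^{-1}$. The operator in Equation (19) thus has an inverse of norm at most $R/(1-\eta_K)^2$.

Apply strong convergence to a large constant minus $P_K(\zeta)^*P_K(\zeta)$, first at the points of a finite net of the disk. Lipschitz continuity in $\zeta$ then shows that, with probability tending to one,

$$\min_{|\zeta|\le R}\sigma_{\min}(P_K(\zeta))\ge\frac{(1-\eta_K)^2}{2R}. \tag{20}$$

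This proves the assertion for recursion (5b).

For recursion (5a), let $x_k$ be the error after $k$ complete cycles, and let $T$ be the strictly lower triangular part of $W$. Then $P(\zeta)\sum_kx_k\zeta^k=P(0)x_0$, where

$$P(\zeta)=(1+m^2\zeta)\,\frac{\operatorname{diag}H}{z}-m(T+\zeta T^T).$$

Let $T_K=\sum_j\Pi_jT\Pi_j$. We have $T+\zeta T^T-W_\zeta=(1-\zeta)T_K-\zeta\operatorname{diag}W$, and $\|\operatorname{diag}W\|\to0$ in probability.

Each block of $T_K$ is a conditional expectation of a square matrix with independent $N(0,1/p)$ entries. Its expected norm is therefore at most $2/\sqrt K+o(1)$. By Equation (8), $\|T_K\|\le3/\sqrt K$ with probability tending to one. Consequently, $\|P(\zeta)-P_K(\zeta)\|\le C(m,R)/\sqrt K$ on the disk, with probability tending to one.

As $K\to\infty$, $\eta_K^2\to m^2(e^{\rho''}-1)/\rho''<1$. For a sufficiently large fixed $K$, Equation (20) therefore bounds $P(\zeta)^{-1}$ as well, and Cauchy's estimate applies. An iterate inside a cycle takes each coordinate from one of the two ends of that cycle, so it obeys the same bound with a larger constant. Q.E.D.

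Together with the measurement counts after Equations (5a) and (5b), the two propositions establish Equation (3) and its batch version. They also have a consequence that involves no random model. Let $N^*(p,\kappa,\epsilon)$ be the fewest function measurements with which a randomized algorithm achieves $\|\hat\theta-\theta^*\|\le\epsilon\|\theta^*\|$, with probability at least $1/2$, on every loss (1) with $I\preceq H\preceq\kappa I$.

*Corollary.* Fix $\kappa>1$. If $p\to\infty$, $\epsilon\to0$, and $\log(1/\epsilon)=o(p)$, then

$$\frac{2-o(1)}{\rho}\le\frac{N^*(p,\kappa,\epsilon)}{p\log(1/\epsilon)}\le\frac{2+o(1)}{\rho_1}.$$

*Proof.* Chebyshev iteration has relative error at most $2m^k$ after $k$ gradients. Each gradient costs $p+1$ values once the diagonal of $H$ has been measured. This gives the upper bound and shows that $N^*=o(p^2)$.

For the lower bound, use C.0 with a limiting condition number $\kappa'<\kappa$. A fixed multiple of that loss belongs to the class with probability tending to one. Apply Equation (6a), and then let $\kappa'\uparrow\kappa$. Q.E.D.

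The last result concerns the other end of the range. When $b$ is known, $p(p+1)/2$ function values determine $H$ and hence the exact Newton-Raphson step. No smaller number will do. Rabin (1972) proved an exact count of this kind for general linear systems accessed through scalar products with their rows.

*Proposition 3.* Assume C.0 and C.1, with any $p\ge1$. If $N<p(p+1)/2$, then $P(H\succ0,\ \hat\theta=\theta^*)=0$.

*Proof.* Let $V_t$ be the orthogonal complement of $A_1,\dots,A_t$, and put $T_t=\{A\theta^*:A\in V_t\}$. Since $\theta^*\ne0$, we have $T_0=\mathbb R^p$.

Given the seed and the first $t-1$ answers, $V_t$ is fixed and $H$ has a density on the affine space $H+V_{t-1}$. The minors of the map $A\mapsto A(H')^{-1}b$ on $V_t$ are rational in $H'$. Almost surely, therefore, the rank of this map at $H'=H$ is maximal over the nonsingular members of that affine space.

Suppose that $A\in V_t$, $A\theta^*=0$, and $B\in V_{t-1}$. Then

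$$A(H-sB)^{-1}b=sAH^{-1}B\theta^*+O(s^2).$$

If $AH^{-1}B\theta^*$ lay outside $T_t$, the rank would be larger at $H-sB$ for small $s\ne0$. Hence $AH^{-1}T_{t-1}\subset T_t$.

Given all the answers, the rational map $H'\mapsto(H')^{-1}b$ on $H+V_N$ is either constant or equals $\hat\theta$ only on a null set. Thus $T_N=\{0\}$ almost surely on $\{\hat\theta=\theta^*\}$. On that event, each $A\in V_N$ satisfies the preceding inclusion for every $t$, so $AH^{-1}$ is nilpotent. If $H\succ0$, this matrix is similar to the symmetric matrix $H^{-1/2}AH^{-1/2}$, so $A=0$. Hence $V_N=\{0\}$, which requires $N\ge p(p+1)/2$. Q.E.D.

*Remark 1.* The lower bounds remain valid with additive measurement noise independent of $W$, since such noise can be included in the seed. If the noise has bounded variance and the design points are unrestricted, $\rho$ is still attainable. Measure each second difference once, at $0$. Then estimate $g(\hat\theta_k)^T\Delta_k$ by subtracting half that difference from $y_k^{(+)}$ and dividing by $c$. The error is $O_P(1/c)$, so for given $p$ and $N$ the iterates converge in probability to the noise-free ones as $c\to\infty$. This device depends on the loss being exactly quadratic. We claim no sharpness for noisy measurements in a bounded region.

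*Remark 2.* Attainment depends only on the spectrum. Suppose that the ordered eigenvalues of a deterministic $H$ lie uniformly within $o(1)$ of the semicircle quantiles on $[z-2,z+2]$. In a uniformly random orthogonal basis, $H$ can be coupled with the matrix in C.0 to within $o(1)$ in operator norm. This changes $P_K(\zeta)$ by $o(1)$. Recursion (5b) in that basis therefore attains every exponent below $\rho_K$, whatever the eigenvectors of $H$ and the vector $b$.

*Remark 3.* Equation (6b) with $K=1$ allows batches much larger than a gradient. As long as the total is $o(p^2)$, such batches do not improve on the conjugate gradient rate per round. In the limit of the Corollary, the same argument shows that randomized methods need $(1-o(1))\log(1/\epsilon)/\log(1/m)$ gradients in the worst case. This matches Chebyshev iteration, and for large $\kappa$ it is twice the bound of Dereziński, Epperly, and Meyer (2026).

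## 3 SMALL-SCALE NUMERICAL COMPARISON

Table 1 lists the optimal exponents for whole gradients, half gradients, and fully sequential measurements. The entries are roots of Equations (2) and (4), not simulation results. The last column is the asymptotic factor by which sequential measurement reduces the cost under C.0.

Table 1: Optimal Exponents per $p$ Measurements

| $\kappa$ | $\rho_1$ | $\rho_2$ | $\rho$ | $\rho/\rho_1$ |
|---|---|---|---|---|
| 4 | 2.197 | 2.655 | 3.474 | 1.58 |
| 25 | 0.811 | 1.037 | 1.450 | 1.79 |
| 100 | 0.401 | 0.524 | 0.755 | 1.88 |
| 10,000 | 0.0400 | 0.0532 | 0.0795 | 1.99 |

For example, at $\kappa=100$ each additional decimal digit of $\theta^*$ costs about $11.5p$ measurements with the best whole-gradient method. It costs about $6.1p$ with recursion (5a), and no algorithm does better while $N\ll p^2$. These figures do not conflict with the gains reported by Spall (1995). His study uses $p=10$ and at least 3,000 measurements, far more than the 55 distinct entries of the Hessian.

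## 4 CONCLUDING REMARKS

For a large Gaussian quadratic and $p\ll N\ll p^2$, three-point over-relaxation attains the best exponent possible from function measurements. In this range the gain over finite-difference gradients comes from using each measurement promptly, and estimating the full Hessian adds nothing to the exponent.

Three questions remain open. For arbitrary spectra in $[1,\kappa]$, we have placed the worst-case exponent between $\rho_1$ and $\rho$ but have not identified it. We have not determined the optimal error when $N$ is a fixed fraction of $p^2$, before exact termination becomes possible. Finally, the sharp rate for noisy measurements in a bounded design region is not covered by our results.
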